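# Linear Regression from Low Precision Examples: Minimax Rates at Every Bit Budget and Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data are often compressed once, when they are recorded, and used for learning later. How accurately can a linear model be learned if each example, covariates and response together, must be stored in $b$ bits? Known lower bounds for arbitrary encoders do not capture the cost of an unknown covariance, and they do not explain the error that quantization leaves in noiseless data. We determine the minimax risk up to absolute constants. Consider $n$ examples with a well-conditioned Gaussian design in dimension $d\ge9$, coefficients of norm at most one, and noise level $\sigma\ge0$. The risk is of order

$$\min\Big\{1,\ \frac dn(\sigma^2+D)(1+D)\Big\},\qquad D=\frac1{4^{b/(d-1)}-1}.$$

Knowing the covariance removes exactly the $D^2$ term. The lower bounds hold for all $n$ and all encoders. They are attained for $n\gtrsim b$ when $b\le d^2$, and beyond an explicit sample size when $b>d^2$. The main step is to bound the average Fisher information of a quantized noiseless example, although the example itself has no finite Fisher information.

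## I. Introduction

A learner that can talk to its data sources may ask them for compressed gradients. A learner that reads a compressed data set cannot, because each example was encoded before anything was known about the model. The usual approach in the second situation is to round the data stochastically and to form an unbiased gradient from two independent roundings [1], [2].

This approach has two costs. With fewer bits than coordinates, the variances of the two roundings multiply, and the error grows like $(d/b)^2$. With more bits than coordinates, rounding acts like label noise of variance about $4^{-b/d}$, even if the labels are exact. It is not clear that either cost is necessary. An encoder could send arbitrary nonlinear features of its example, and noiseless examples lie on a hyperplane, which a decoder might exploit. To our knowledge, it has been open whether some encoder does better. We show that none does, up to constants and a small correction to the exponent that we identify.

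**Table I.** Lower bounds for regression from reduced examples.

| | Arbitrary encoders | Cost of unknown covariance | Cost of finite precision for $b\gg d$ |
|---|:-:|:-:|:-:|
| Design known to the decoder [4], [5] | ✓ | ✗ | ✗ |
| Bits per example [6], [7] | ✓ | ✗ | ✗ |
| Missing covariates [8], [9] | ✗ | ✓ | ✗ |
| **This work** | ✓ | ✓ | ✓ |

*Summary of technical contributions.* We prove two information inequalities that are uniform in the noise level. The first limits the Fisher information of any $b$-bit encoder to a constant multiple of what label noise of variance $4^{-b/(d-1)}$ would allow. The second shows that an unknown covariance forces the factor $(d/b)^2$. We then give matching schemes. As consequences, feedback improves ordinary least squares by a factor $d/b$, and a storage-optimal data set can be built with order $\log(2+1/\sigma)$ bits per coordinate.

*Notation.* The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote such constants. The norm $\|\cdot\|$ is Euclidean for vectors and $L^2$ for functions. Spheres carry the uniform probability measure, written $d\omega$. A number is *dyadic* if it is an integer power of two.

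### A. Background and Problem Definition

The examples $(x_i,y_i)$, $i\le n$, are independent copies of

$$x\sim N(0,\Sigma),\qquad y=\langle\theta,x\rangle+\sigma\xi,$$

where $\xi\sim N(0,1)$ is independent of $x$. The noise level $\sigma\ge0$ is known. The unknown parameters satisfy

$$\|\theta\|\le1,\qquad \tfrac14I\preceq\Sigma\preceq2I.\tag{1}$$

Other bounds on $\|\theta\|$ reduce to this one by rescaling $y$.

*Our setting.* A scheme consists of a shared random seed $S$ that is independent of the data, measurable encoders

$$M_i=E_i(x_i,y_i,S)\in\{0,1\}^b,$$

and a decoder $\hat\theta(M_1,\dots,M_n,S)$. Let $\mathcal R$ be the infimum over schemes of the supremum over (1) of $\mathbb E\|\hat\theta-\theta\|^2$. Let $\mathcal R_0$ be the same quantity with $\Sigma=I$.

Throughout, $D=(4^{b/(d-1)}-1)^{-1}$. We have $D\asymp d/b$ for $b\lesssim d$, and $D\asymp4^{-b/(d-1)}$ for $b\gtrsim d$. In all cases $1+D\asymp d/\min(b,d)$.

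### B. Related work

Double sampling is due to Zhang et al. [1], who also observed that a second rounding costs few extra bits. Our gradient estimator quantizes both the design and the response, as in [1] and in the sparse recovery method of Gürel et al. [2]. Chen, Ng and Wang [3] analyze dithered covariates. These papers give upper bounds for particular quantizers.

The regression lower bounds in [4], [5] concern a known design. Steinhardt and Duchi [6] treat random designs under memory and communication limits. The Fisher information method of Barnes, Han and Özgür [7] yields the term $\sigma^2(1+D)d/n$, which is the best earlier bound we know for our problem. That term vanishes at $\sigma=0$, and at $\sigma=1$ and $b\le d$ it is too small by a factor $d/b$. Memory lower bounds for nearly noiseless and noiseless regression [15], [16] allow adaptive processing, under which the error can decay exponentially.

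For randomly missing covariates, an unknown covariance is known to cost a second power of the observation rate [8], [9]. Like those lower bounds, ours varies $\theta$ and $\Sigma$ together, but it must handle every encoder. Communication bounds for detecting correlations appear in [14]. Interaction is known to help for large-margin learning and general convex losses [11], and for structured mean estimation [12]. Zhu et al. [13] conjecture a related cost of covariance estimation under local privacy.

Several ideas in our proofs come from other areas. Klartag and Regev [17] combined hypercontractivity with the spectrum of the spherical Radon transform. Bounding the smoothness of a random projection by an energy integral goes back to Kaufman [18]; see also [19]. Lemma 2 contains periodic versions of inequalities of Lions and Villani [20] and of Bobkov [21]. Storing the response modulo a small number is a form of Wyner–Ziv binning [22].

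## II. Background: Fisher Information and Spherical Harmonics

### A. The van Trees Inequality

If a message has probabilities $p_m(\vartheta)$, write $J(\vartheta)=\sum_m\|\nabla p_m\|^2/p_m$ for the trace of its Fisher information. This quantity adds over independent messages.

**Theorem 1** (van Trees; see [24]). *Let $\pi$ be a compactly supported density on $\mathbb R^d$ with $\sqrt\pi$ Lipschitz. Suppose that $n$ conditionally independent messages have smooth positive probabilities. Then every estimator satisfies*

$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{d^2}{4\int\|\nabla\sqrt\pi\|^2+\sum_i\mathbb E_\pi J_i}.$$

### B. Harmonic Analysis on the Sphere

For $f\in L^2(\mathbb S^{N-1})$, let $f_\ell$ be its component of harmonic degree $\ell$. Let $P_\ell$ be the associated Gegenbauer polynomial, with $P_\ell(1)=1$. It satisfies $|P_\ell|\le1$ on $[-1,1]$.

**Theorem 2.** *(a) (Funk–Hecke [26].) If $\omega$ is uniform on $\{\omega\in\mathbb S^{N-1}:\langle\omega,v\rangle=t\}$ for a unit vector $v$, then $\mathbb Ef_\ell(\omega)=P_\ell(t)f_\ell(v)$.*

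*(b) (Beckner [25].) For $0\le s\le1$, we have $\sum_\ell s^\ell\|f_\ell\|^2\le\|f\|_{L^{1+s}}^2$.*

By the usual tensorization, (b) also holds on a product of two spheres, with the total degree in place of $\ell$. For a unit vector $e\perp v$, applying (a) to the harmonic polynomial $(\langle\cdot,v\rangle+\mathrm i\langle\cdot,e\rangle)^\ell$ gives

$$P_\ell(t)=\mathbb E\big(\langle\omega,v\rangle+\mathrm i\langle\omega,e\rangle\big)^\ell.\tag{2}$$

## III. Optimal Regression from $b$-Bit Examples

### A. The Algorithm

We need a fixed-length quantizer that is unbiased on the whole line. Let $\gamma(t)=\frac12(1+|t|)^{-2}$, with distribution function $\Gamma$. Given an integer $K\ge1$ and a shared uniform variable $U\in(0,1)$, put $q_i=\Gamma^{-1}((i+U)/K)$ for $0\le i<K$, and define

$$Q_K(v)=\sum_{i=0}^{K-1}\frac{\mathbf 1\{q_i\le v\}-\mathbf 1\{q_i\le0\}}{K\gamma(q_i)}.$$

The decoder can compute $Q_K(v)$ from the index $\#\{i:q_i\le v\}\in\{0,\dots,K\}$.

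**Lemma 1.** *We have $\mathbb EQ_K(v)=v$ and $|Q_K(v)-v|\le4(1+|v|)^2/K$. The indices of two quantizations of the same $v$ differ by at most one.*

*Proof.* Let $H(\Gamma(t))=(\mathbf 1\{t\le v\}-\mathbf 1\{t\le0\})/\gamma(t)$. Then $\int_0^1H=v$, and $H$ has total variation at most $2/\gamma(v)$. The value $Q_K(v)$ is a uniformly shifted Riemann sum of $H$ with mesh $1/K$, which gives the first two claims. The index equals $\lfloor K\Gamma(v)-U\rfloor+1$, which gives the third. ∎

Put $s_y=1+\sigma$. Below, every quantization uses a fresh $U$, and all random coordinates and coins come from the shared seed.

**Algorithm 1: regression from $b$-bit examples**

1. *If $b\ge3(d+1)$:* set $K=2^{\lfloor b/(d+1)\rfloor-2}-1$ and $\Delta=K^{-2}$. Store two coordinatewise $Q_K$-quantizations $\tilde x,\tilde x'$ of $x$, and $\tilde y=s_yQ_K(y/s_y)$. The second copy of $x$ takes two bits per coordinate.
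2. *If $3\le b<3(d+1)$:* set $k=\min(d,\lfloor(b-1)/2\rfloor)$ and $\Delta=d/k$. Store $\tilde y=s_yQ_1(y/s_y)$ and two independent copies $\tilde x,\tilde x'$ of $\frac dk\sum_{l\le k}Q_1(x_{I_l})e_{I_l}$, where the $I_l$ are independent uniform coordinates.
3. In both cases, the decoder uses $G(w)=\tilde x(\langle\tilde x',w\rangle-\tilde y)$.
4. *If $b\le2$:* set $\Delta=d$ and draw uniform coordinates $I,I'$. According to a fair coin, store the one bit needed for $G(w)=2d^2Q_1(x_Ix_{I'})w_{I'}e_I$, or the one bit needed for $G(w)=-2ds_yQ_1(x_Iy/s_y)e_I$.
5. Make one pass of projected stochastic gradient descent on the unit ball, with the steps of Lemma 4.

For $b\le d^2$ we have $\Delta\asymp D$. For $b>d^2$, Appendix E adds a second stage that saves two dimensions, one by rescaling each example and one by storing its response modulo a small number.

### B. Main Results

Define

$$r=\min\Big\{1,\frac dn(\sigma^2+D)(1+D)\Big\},\qquad r_0=\min\Big\{1,\frac dn\big(\sigma^2(1+D)+D\big)\Big\}.$$

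**Theorem 3** (lower bounds). *For all $d\ge9$, $b\ge1$, $n\ge1$ and $\sigma\ge0$, we have $\mathcal R\gtrsim r$ and $\mathcal R_0\gtrsim r_0$.*

*Proof.* See Appendices B–D. ∎

**Theorem 4** (upper bounds). *Let $d\ge9$, $b\ge1$ and $\sigma\ge0$. Assume $n\ge Cb$ if $b\le d^2$, and $n\ge Cb^22^{5b/d^2}$ otherwise. Then $\mathcal R\lesssim r$ and $\mathcal R_0\lesssim r_0$.*

*Proof.* See Appendix E. ∎

**Corollary 1** (value of feedback). *Let $d\ge9$, $\sigma=1$, $b\le d$ and $n\ge Cd^3/b^2$. Then $\mathcal R\asymp d^3/(nb^2)$. If each encoder may read the earlier messages, risk $O(d^2/(nb))$ is achievable.*

*Proof.* The first claim follows from Theorems 3 and 4. For the second, we quantize gradients, as in [10]. The encoder knows the current iterate $w$ and applies $Q_1$ to $b$ random coordinates of $x(\langle x,w\rangle-y)$. Scaling by $d/b$ gives an unbiased gradient with second moment $O(d^2/b)$, and Lemma 4 applies. ∎

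**Corollary 2** (total storage). *Fix $d\ge9$ and $\sigma>0$. For all sufficiently small $\delta$, the least total storage $nb$ that allows $\mathcal R\le\delta$ is of order $\sigma^2d^2\log(2+1/\sigma)/\delta$.*

*Proof.* By the two theorems, it suffices to show that

$$\min_b\,b(1+D)(\sigma^2+D)\asymp d\sigma^2\log(2+1/\sigma).$$

The choice $b=\lceil d\log_2(2+1/\sigma)\rceil$ gives the upper bound. For the lower bound, $b(1+D)\asymp\max(b,d)$. This settles the case $\sigma\ge1/2$ and the case $b\ge\frac{d-1}2\log_2(1/\sigma)$. In the remaining case, $D\ge\sigma\gtrsim\sigma^2\log(1/\sigma)$. ∎

### C. Comparison with Double Sampling: Discussion and Limitations

*On the two costs.* For up to $d$ bits per coordinate, double sampling is optimal among all encoders. Its $D^2$ term can be avoided if the covariance is known. Its $D$ term cannot.

*On the exponent.* Quantizing every coordinate gives distortion $4^{-b/(d+1)}$. The optimal order is $4^{-b/(d-1)}$. The ratio becomes unbounded only when $b\gg d^2$.

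*Limitations.* Some restriction on $d$ is needed. If $d=1$ and $\sigma=0$, every encoder knows $\theta$ and can send different digits of it. We have not optimized the threshold $d\ge9$ or the sample size required for $b>d^2$. The schemes use shared randomness and the value of $\sigma$. Sparse coefficients and ill-conditioned designs are not treated.

## IV. Conclusion

We determined the minimax risk of Gaussian linear regression from individually compressed examples, for known and unknown covariance. The rate covers budgets from one bit per example to arbitrarily fine precision, and it includes exact labels. Finding the corresponding rate for sparse models at small noise is a natural next problem.

## Appendix

### A. Preliminaries

*Reduction to smooth encoders.* Each lower bound is a bound on a Bayes risk, so we may fix the seed. Projecting $\hat\theta$ onto the unit ball makes the loss at most 4. Describe an encoder by the functions $f_m(x,y)=\mathbb P(M=m\mid x,y)$, which sum to one.

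Changing these functions changes the Bayes risk by at most four times the sum of their $L^1$ distances, taken under the marginal law of an example. Approximate each $f_m$ in this norm by a nonnegative function in $C_c^\infty$, add a small constant, and normalize. We may thus assume that the $f_m$ are smooth, have bounded derivatives, and are bounded away from zero. This justifies the differentiations below. None of our bounds depends on the approximation.

**Lemma 2.** *Let $h$ be smooth, positive and $2\pi$-periodic, and let $0<\varepsilon\le1$. With integrals over one period,*

$$\text{(a)}\quad\int\frac{h'^4}{h^2}\le9\int h''^2,\qquad\qquad\text{(b)}\quad\int\frac{h'^2}h\lesssim\varepsilon^{-2}\int h+\varepsilon\int|h'''|.$$

*Proof.* Integrating $(h'^3/h)'$ gives $\int h'^4/h^2=3\int(h'^2/h)h''$. Cauchy–Schwarz then proves (a).

For (b), fix $\tau$, and let $L$ be the maximum of $|h''|$ on $I=[\tau-\varepsilon,\tau+\varepsilon]$. Positivity and Taylor's theorem give $|h'(\tau)|\le h(\tau)/s+sL/2$ for $0<s\le\varepsilon$. Taking $s=\min(\varepsilon,\sqrt{2h(\tau)/L})$ yields

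$$h'(\tau)^2/h(\tau)\le2L+4h(\tau)/\varepsilon^2.$$

Average $h''$ against a smooth bump on $I$ and integrate by parts twice. The average is $O(\varepsilon^{-3}\int_Ih)$, so $L\lesssim\varepsilon^{-3}\int_Ih+\int_I|h'''|$. Now integrate over $\tau$. ∎

**Lemma 3.** *Let $u,v$ be independent and uniform on $\mathbb S^{N-1}$. Suppose that each of $n$ conditionally independent messages satisfies*

$$j:=\frac1{N-1}\sum_m\mathbb E\frac{\|\nabla_vp_m(u,v)\|^2}{p_m(u,v)}\le j_0,\tag{3}$$

*where $\nabla_v$ is the spherical gradient. Then $\mathbb E\|\hat v-v\|^2\gtrsim\min\{1,N/(nj_0)\}$ for every estimator $\hat v$.*

*Proof.* For a fixed vector $a$, integration by parts gives $\int\langle a,\nabla p\rangle\,dv=(N-1)\int\langle a,v\rangle p\,dv$. Let $\Xi\perp v$ be the score of the full transcript, and let $e=\mathbb E\|\hat v-v\|^2$. Summing the identity over transcripts gives

$$(N-1)(1-\sqrt e)\le(N-1)\mathbb E\langle\hat v,v\rangle=\mathbb E\langle\hat v-v,\Xi\rangle\le\sqrt{e\,n(N-1)j_0}.\qquad∎$$

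The next lemma is standard; see [23].

**Lemma 4.** *Let $\mathcal K\ni\theta$ be compact and convex, and let $0<\alpha\le1\le A$. Suppose that independent random fields $G$ satisfy, on $\mathcal K$,*

$$\langle\mathbb EG(w),w-\theta\rangle\ge\alpha\|w-\theta\|^2,\qquad\mathbb E\|G(w)\|^2\le A\|w-\theta\|^2+V.$$

*Then $n$ projected gradient steps achieve mean squared error $\lesssim\operatorname{diam}(\mathcal K)^2e^{-\alpha^2n/(2A)}+V/(\alpha^2n)$.*

*Proof.* With a step $\eta\le\alpha/A$, the mean squared error obeys $e_{t+1}\le(1-\alpha\eta)e_t+\eta^2V$. Use $\eta=\alpha/A$ for $\lceil n/2\rceil$ steps. The error is then at most $\operatorname{diam}(\mathcal K)^2e^{-\alpha^2n/(2A)}+V/A$.

Restart the index at zero, set $t_0=2A/\alpha^2$, and use $\eta_t=2/(\alpha(t_0+t))$. Then

$$(t_0+t)^2e_{t+1}\le(t_0+t-1)^2e_t+4V/\alpha^2,$$

and the claim follows by telescoping. ∎

### B. Information at Fine Precision

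**Proposition 1.** *Let $d\ge9$, $\Sigma=I$ and $\theta=\vartheta/(3\sqrt d)$. For every smooth $b$-bit encoder and every $\sigma\ge0$,*

$$\mathbb E_{\vartheta\sim N(0,I)}J(\vartheta)\lesssim4^{b/(d-1)}.$$

We first reduce the claim to a bound on a seminorm of the encoder. We then prove that bound for functions that are spread out within their support, and split a general encoder into such functions.

*Step 1: reduction to third derivatives.* Write $x=\|x\|\omega$, and average $f_m$ over $\|x\|$ and $\xi$. This gives functions $F_m$ on $\mathbb S^{d-1}\times\mathbb R$ that are positive, sum to one, and have bounded derivatives in the second variable $t$. The message probabilities are

$$p_m=\mathcal AF_m,\qquad\text{where}\quad\mathcal AF(\vartheta)=\int F(\omega,\langle\vartheta,\omega\rangle)\,d\omega.$$

Let $\vartheta,\vartheta'$ be independent standard Gaussian vectors, and define

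$$h_F(\tau)=\mathcal AF(\vartheta\cos\tau+\vartheta'\sin\tau),\qquad\mathcal N(F)=\mathbb E|h_F'''(0)|.$$

The process $h_F$ is stationary, and $\mathbb EJ=\sum_m\mathbb E[h_{F_m}'(0)^2/h_{F_m}(0)]$. Lemma 2(b) therefore gives

$$\mathbb EJ\lesssim\varepsilon^{-2}+\varepsilon\sum_m\mathcal N(F_m).\tag{4}$$

Let $\varepsilon$ be the largest dyadic number with $\varepsilon^{d-1}\le2^{-b}5^{-d}$. Then $\varepsilon\le1/4$ and $\varepsilon^{-2}\lesssim4^{b/(d-1)}$. It remains to show that $\sum_m\mathcal N(F_m)\lesssim\varepsilon^{-3}$.

Put $w=\langle\vartheta',\omega\rangle$. The chain rule gives $h_F'''(0)=\mathcal A(w^3\partial_t^3F-3wt\,\partial_t^2F-w\,\partial_tF)(\vartheta)$. Equivalently,

$$h_F'''(0)=\sum_{j=1}^3\mathcal A\big(\partial_t^j(\chi_jF)\big)(\vartheta),\qquad(\chi_1,\chi_2,\chi_3)=(5w,\,-3wt,\,w^3).\tag{5}$$

*Step 2: one piece.* Give $\mathbb S^{d-1}\times\mathbb R$ the metric $\delta=\max(\|\omega-\omega'\|,|t-t'|)$, and call its closed balls *boxes*.

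**Lemma 5.** *Let $\varepsilon\le\rho\le1/2$. Let $F\ge0$ be bounded, with bounded $t$-derivatives of all orders, and supported in $\{\|\omega-\omega_0\|\le\rho,\ |t-t_0|\le2\rho\}$. Suppose that $\nu=F\,d\omega\,dt$ has mass at most $M$, and that every box $B$ of dyadic radius $s$ satisfies*

$$\nu(B)\le M\,\frac s\rho\,\min\{1,(s/\varepsilon)^{d-1}\}.\tag{6}$$

*Then $\mathcal N(F)\lesssim e^{-|t_0|/2}M\varepsilon^{-3}$.*

*Proof.* Fix $j\in\{1,2,3\}$. On the support of $F$, define

$$c_\omega=\langle\omega,\omega_0\rangle,\qquad z=\omega/c_\omega-\omega_0,\qquad a=t/c_\omega-t_0.$$

Since $c_\omega\ge1-\rho^2/2\ge7/8$, we have $\|z\|\le2\rho$ and $|a|\le\rho(3+2|t_0|/7)$.

Write $\vartheta=(t_0+T)\omega_0+\eta$ with $\eta\perp\omega_0$. For fixed $\eta$ and $\vartheta'$, set

$$q(T)=\int c_\omega^{-j}\,(\chi_jF)\big(\omega,\,c_\omega(t_0+T+\langle\eta,z\rangle)\big)\,d\omega.$$

This function is smooth and compactly supported, and $q^{(j)}(T)$ is the $j$th term of (5). For complex $\zeta$, a change of variables gives

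$$\int q(T)e^{\zeta T}dT=\int c_\omega^{-j-1}\chi_j\,e^{\zeta(a-\langle\eta,z\rangle)}\,d\nu.\tag{7}$$

The normal density satisfies $\varphi(t_0+T)^2\lesssim e^{-2|t_0|+2|T|}$. Since $\rho\le1/2$, Cauchy–Schwarz with weight $e^{2|T|/\rho}$ yields

$$\int\varphi(t_0+T)|q^{(j)}|\,dT\lesssim\sqrt\rho\,e^{-|t_0|}\Big(\sum_{\kappa=\pm1/\rho}\int|q^{(j)}|^2e^{2\kappa T}dT\Big)^{1/2}.\tag{8}$$

By Plancherel's theorem, each integral on the right equals

$$\frac1{2\pi}\int(\kappa^2+\lambda^2)^j\Big|\int q(T)e^{(\kappa+\mathrm i\lambda)T}dT\Big|^2d\lambda.$$

Insert (7) and expand the square as an integral over pairs $(\omega,t),(\omega',t')$. Put

$$L=\|z-z'\|,\qquad\beta=a-a'+\kappa\langle z+z',z-z'\rangle.$$

The expectation over $\eta$ of the product of the two exponentials is

$$\exp\Big(\kappa(a+a')+\tfrac12\kappa^2\|z+z'\|^2\Big)\,\exp\Big(\mathrm i\lambda\beta-\tfrac12\lambda^2L^2\Big).$$

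The first factor is $O(e^{4|t_0|/7})$. For the second, substitute $\lambda\mapsto\lambda/L$ and use $|\kappa|L\le4$. The Fourier transform of a polynomial times a Gaussian decays rapidly, so

$$\Big|\int(\kappa^2+\lambda^2)^je^{\mathrm i\lambda\beta-\lambda^2L^2/2}d\lambda\Big|\lesssim(L+|\beta|)^{-1-2j}.$$

Projection onto the unit ball is a contraction, so $\|\omega-\omega'\|\le L$. The absolute integral in $\lambda$ is thus $O(\|\omega-\omega'\|^{-7})$. This is integrable because $d-1\ge8$, which justifies integrating over $\lambda$ first.

Next, $|a-a'|\le|\beta|+4L$ and $t=c_\omega(a+t_0)$. Hence the distance between the two points satisfies $\delta\lesssim(1+|t_0|)(L+|\beta|)$. Also, $\mathbb E_{\vartheta'}|\chi_j(\omega,t)\chi_j(\omega',t')|\lesssim(1+|t_0|)^2$. Combining these bounds,

$$\mathbb E_{\eta,\vartheta'}\int|q^{(j)}|^2e^{2\kappa T}dT\lesssim(1+|t_0|)^9e^{4|t_0|/7}\iint\delta^{-1-2j}\,d\nu\,d\nu.$$

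Group the pairs by $s/2<\delta\le s$. By (6), and since $2\le2j\le6<d-1$,

$$\iint\delta^{-1-2j}\,d\nu\,d\nu\lesssim\frac{M^2}\rho\sum_{s\text{ dyadic}}s^{-2j}\min\{1,(s/\varepsilon)^{d-1}\}\lesssim\frac{M^2}{\rho\,\varepsilon^{2j}}.$$

Take expectations in (8) and apply Jensen's inequality. The powers of $\rho$ cancel, and the $j$th term of (5) has expected absolute value

$$\lesssim(1+|t_0|)^{9/2}e^{-5|t_0|/7}M\varepsilon^{-j}\lesssim e^{-|t_0|/2}M\varepsilon^{-3}.\qquad∎$$

*Step 3: splitting the encoder.* Using a $1/2$-net, partition the sphere into at most $5^d$ sets, each within distance $1/2$ of a net point. Partition $\mathbb R$ into unit intervals centered at the integers $k$. Each product cell lies in a box of radius $1/2$.

Let $F$ be the restriction of one $F_m$ to one cell. Let $\mu$ be its mass under $d\omega\,dt$, and put $\Lambda=\mu+\varepsilon^{d-1}$. Call a box of dyadic radius $\rho\in[\varepsilon,1/2]$ *heavy* if the remaining mass of $F$ in it exceeds $\Lambda\rho$.

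While a heavy box exists, choose one of smallest radius. Remove the remaining part of $F$ in that box as a piece, and let $M$ be the mass of the piece. Each removal takes mass at least $\Lambda\varepsilon$, so the process stops. The remainder is the last piece, and we assign it $\rho=1/2$ and $M=\Lambda$. The values $M$ sum to at most $2\Lambda$.

Every piece has $M/\rho\ge\Lambda$. It satisfies (6) for the following reasons.

- For $s\ge\rho$, its total mass is at most $M$.
- For $\varepsilon\le s<\rho$, no box of radius $s$ was heavy, so $\nu(B)\le\Lambda s$.
- For $s<\varepsilon$, a cap of chordal radius $s$ has measure at most $s^{d-1}/2$. Since $F\le1$, we get $\nu(B)\le s^d\le\Lambda s(s/\varepsilon)^{d-1}$.

Convolve every piece in $t$ with the same smooth probability density $\psi$ supported in $[-\varepsilon,\varepsilon]$. This preserves the mass and (6), so Lemma 5 applies, with $|t_0-k|\le1$.

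For fixed $k$, the sum of $\Lambda$ over all messages and spherical cells is at most $1+2^b5^d\varepsilon^{d-1}\le2$. By the triangle inequality,

$$\sum_m\mathcal N(F_m*\psi)\lesssim\varepsilon^{-3}\sum_ke^{-|k|/2}\lesssim\varepsilon^{-3}.$$

Let the support of $\psi$ shrink to zero. The $F_m$ have bounded derivatives, so the bound passes to the limit. Together with (4), this proves Proposition 1. ∎

### C. Information at Coarse Precision

Let $N=\lfloor d/2\rfloor$, and let $u,v$ be independent and uniform on $\mathbb S^{N-1}$. Split the covariates into two blocks

$$x^{(1)}=s_1u+G_1,\qquad x^{(2)}=s_2v+G_2,$$

where $G_1\sim N(0,I-uu^T)$ and $G_2\sim N(0,I-vv^T)$ are independent of each other and of $(s_1,s_2)$. If $d$ is odd, add an independent standard normal coordinate with coefficient zero. We use two families.

- *Isotropic family.* The variables $s_1,s_2$ are independent standard normals, $y_0=s_2$, and $\theta=(0,v)$. Then $\Sigma=I$ and $\langle\theta,x\rangle=y_0$.
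- *Correlated family.* The variables $y_0,s_2$ are independent standard normals, $s_1=(y_0-s_2)/\sqrt2$, and $\theta=(\sqrt2u,v)/\sqrt3$. Then $\langle\theta,x\rangle=y_0/\sqrt3$. The eigenvalues of $\Sigma$ are $1$ and $1\pm1/\sqrt2$, so (1) holds.

In both families, each block is marginally a standard Gaussian vector. In the second, $\mathbb E[xy]$ does not depend on $v$.

**Proposition 2.** *Let $1\le b\le N/24$. For every smooth $b$-bit encoder and every $\sigma\ge0$, the quantity $j$ in (3) is $O(b/N)$ for the isotropic family and $O(b^2/N^2)$ for the correlated family.*

*Proof. Step 1: diagonalization.* Average the encoder over $\xi$ and the extra coordinate. Write $x^{(i)}=R_i\omega_i$ with $\|\omega_i\|=1$, and put $t_i=s_i/R_i$ and $Z=(y_0,R_1,R_2)$. The law of $(Z,t_1,t_2)$ does not depend on $(u,v)$.

For fixed $Z$, the encoder is a family of functions $f_m(\omega_1,\omega_2)\in(0,1]$ that sum to one. Let $\mu_m$ be the uniform mean of $f_m$, and let $g_m(u,v)=\mathbb P(M=m\mid Z)$. Then $p_m=\mathbb E_Zg_m$. By Cauchy–Schwarz, it suffices to bound the information of the $g_m$ and then average over $Z$.

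Given $(Z,t_1,t_2)$, the directions $\omega_1,\omega_2$ are independent and uniform on their sections of the sphere. By Theorem 2(a), the components of bidegree $(k,\ell)$ satisfy

$$g_{m,k\ell}=\lambda_{k\ell}f_{m,k\ell},\qquad\lambda_{k\ell}=\mathbb E[P_k(t_1)P_\ell(t_2)\mid Z].$$

Project $\omega_1$ onto a fixed plane containing $u$, and $\omega_2$ onto a fixed plane containing $v$. Let $Y$ be the larger of the two squared lengths. By (2) and Jensen's inequality,

$$\lambda_{k\ell}^2\le\mathbb E[Y^{k+\ell}\mid Z].\tag{9}$$

Unconditionally, each squared length is $\mathrm{Beta}(1,(N-2)/2)$. So $Y$ has density at most $N(1-s)^{(N-4)/2}$.

*Step 2: removing the denominator.* Fix $m$ and drop it from the notation. Put

$$W=\sum_{(k,\ell)\ne(0,0),(1,0)}(k+\ell)^4\|g_{k\ell}\|^2.$$

Let $e$ be a uniform unit vector orthogonal to $v$, and set $h(\tau)=g(u,v\cos\tau+e\sin\tau)$. This process is stationary, with

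$$\mathbb Eh(0)h(\tau)=\sum_{k,\ell}P_\ell(\cos\tau)\|g_{k\ell}\|^2.$$

Bernstein's inequality for trigonometric polynomials bounds the $i$th derivative of $P_\ell(\cos\tau)$ by $\ell^i$. Hence $\mathbb Eh'^2\le W$ and $\mathbb Eh''^2\le W$.

Split according to whether $g\ge\mu/2$. Cauchy–Schwarz and Lemma 2(a) give

$$\frac1{N-1}\mathbb E\frac{\|\nabla_vg\|^2}g=\mathbb E\frac{h'^2}h\le\frac{2W}\mu+3\sqrt{W\,\mathbb P(g<\mu/2)}.$$

The function $g_{10}$ is linear in $u$, so $\mathbb Eg_{10}^4\le3\|g_{10}\|^4$. Apply Markov's inequality to $g_{10}^4$ and to $(g-\mu-g_{10})^2$. This gives $\mathbb P(g<\mu/2)\lesssim\|g_{10}\|^4/\mu^4+W/\mu^2$. Therefore

$$j\lesssim\mathbb E_Z\sum_m\Big(\frac{W_m}{\mu_m}+\frac{\|g_{m,10}\|^4}{\mu_m^3}\Big).\tag{10}$$

*Step 3: using the bit budget.* Define $a_q=\sum_m\mu_m^{-1}\sum_{k+\ell=q}\|f_{m,k\ell}\|^2$. Since $f_m\le1$, Theorem 2(b) and concavity give, for $0\le s\le1$,

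$$\sum_qa_qs^q\le\sum_m\mu_m^{(1-s)/(1+s)}\le4^{bs}.\tag{11}$$

Taking $s=1/b$ shows that $a_1\le4b$. We also claim that

$$\sum_{q\ge2}q^4a_qs^q\lesssim(bs)^2\,16^{bs}(1-s)^{-4},\qquad0\le s<1.\tag{12}$$

For $s\le1/2$, apply (11) at $s'=\max(2s,1/b)$, and use $q^4(s/s')^q\lesssim(s/s')^2\le(bs)^2$ for $q\ge2$. For $s>1/2$, apply (11) at $1$, and use $q^4s^q\lesssim(1-s)^{-4}$. This proves (12).

The right side of (12) does not depend on $Z$. By (9), the terms of $\sum_mW_m/\mu_m$ with $k+\ell\ge2$ have expectation

$$\lesssim Nb^2\int_0^1s^2\,16^{bs}(1-s)^{(N-12)/2}ds\le Nb^2\int_0^\infty s^2e^{-Ns/8}ds\lesssim\frac{b^2}{N^2}.$$

Here we used $N\ge24b\ge24$.

For the last term of (10), apply Theorem 2(b) with $s=1/\ln(e/\mu_m)$. It gives $\|f_{m,10}\|^2\lesssim\mu_m^2\ln(e/\mu_m)$. Jensen's inequality gives $\sum_m\mu_m\ln^2(e/\mu_m)\lesssim b^2$, and $\mathbb E\lambda_{10}^4\le\mathbb Et_1^4\le3/N^2$. So this term is also $O(b^2/N^2)$.

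Only bidegree $(0,1)$ remains, and we conclude that

$$j\lesssim b^2/N^2+b\,\mathbb E\lambda_{01}^2.\tag{13}$$

Since $\mathbb E\lambda_{01}^2\le\mathbb Et_2^2=1/N$, the isotropic case follows.

*Step 4: the linear term in the correlated family.* Condition on $(y_0,|s_2|,R_2)$. The sign of $s_2$ is still uniform, and the only remaining component of $Z$ is $R_1$.

Under the two signs, $R_1^2$ has densities $\pi_\pm$. They are translates of the $\chi^2_{N-1}$ density, and their shifts differ by $2|y_0s_2|$. That density has location Fisher information $1/(2(N-5))$. Thus the conditional mean of the sign given $R_1$ has second moment

$$\int\frac{(\pi_+-\pi_-)^2}{2(\pi_++\pi_-)}\le\int(\sqrt{\pi_+}-\sqrt{\pi_-})^2\le\frac{y_0^2s_2^2}{2(N-5)}.$$

The variables $y_0,t_2,R_2$ are independent, and $s_2=t_2R_2$. Hence

$$\mathbb E\lambda_{01}^2\le\mathbb E\big(\mathbb E[t_2\mid Z,|s_2|]\big)^2\le\frac{\mathbb Et_2^4\;\mathbb ER_2^2}{2(N-5)}\lesssim N^{-2}.$$

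Substituting into (13) completes the proof. ∎

### D. Proof of Theorem 3

Take $\Sigma=I$ and $\theta=\vartheta/(3\sqrt d)$. Let $\chi$ equal one on $[0,2]$, vanish on $[3,\infty)$, and be linear in between. Let $\pi$ be proportional to $\chi(\|\vartheta\|/\sqrt d)^2$ times the standard Gaussian density. Under this prior, $\|\theta\|\le1$.

By Markov's inequality, the normalizing constant is at least $3/4$. Direct differentiation then gives $\int\|\nabla\sqrt\pi\|^2\lesssim d$. By Theorem 1, if every encoder has Gaussian average information $\mathbb EJ\le J_0$, then

$$\mathcal R\ge\mathcal R_0\gtrsim\min\{1,d/(nJ_0)\}.\tag{14}$$

*The noise term.* This step follows the method of [7]. For $\sigma>0$, the score of an example with respect to $\vartheta$ is $\xi x/(3\sigma\sqrt d)$. Therefore

$$J\le\frac{\mathbb E\big[\xi^2\|\mathbb E[x\mid M,\xi]\|^2\big]}{9d\sigma^2}\le\frac{\min(d,2b)}{9d\sigma^2}.$$

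For the bound $2b$, condition on $\xi$. A law with mean $a$ has divergence at least $\|a\|^2/2$ from $N(0,I)$, and the message has entropy at most $b\ln2$. Now (14) gives $\mathcal R_0\gtrsim\min\{1,\sigma^2(1+D)d/n\}$.

*The quantization terms.* If $b>N/24$, then $D\asymp D(1+D)\asymp4^{-b/(d-1)}$. Proposition 1 and (14) bound both risks below by a constant times $\min\{1,D(1+D)d/n\}$.

If $b\le N/24$, then $D\asymp1+D\asymp N/b$. In both families of Appendix C, the second block of $\theta$ is a constant multiple of $v$. Proposition 2 and Lemma 3 give

$$\mathcal R_0\gtrsim\min\{1,Dd/n\},\qquad\mathcal R\gtrsim\min\{1,D(1+D)d/n\}.$$

Taking the larger of the noise bound and the quantization bound proves the theorem. ∎

### E. Proof of Theorem 4

The estimator $\hat\theta=0$ has risk at most one, so we need only the second term in each minimum.

*Analysis of Algorithm 1.* Suppose $b\ge3$. Given the example, $\tilde x$, $\tilde x'$ and $\tilde y$ are independent and unbiased. Hence $\mathbb EG(w)=\Sigma(w-\theta)$. With $H_i=(1+|x_i|)^4$, Lemma 1 gives the conditional bounds

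$$\mathbb E\|\tilde x\|^2\lesssim(1+\Delta)\sum_iH_i,\qquad\operatorname{Var}\langle\tilde x',w\rangle\lesssim\Delta\sum_iw_i^2H_i,$$

$$\operatorname{Var}\tilde y\lesssim\min(\Delta,1)\,s_y^2(1+|y|/s_y)^4.$$

By Cauchy–Schwarz and Gaussian moment bounds, for $\|w\|\le1$,

$$\mathbb E\|G(w)\|^2\lesssim d(1+\Delta)\big(\|w-\theta\|^2+\sigma^2+\Delta\big).\tag{15}$$

For $b\le2$, the mean is the same and the second moment is $O(d^3+d^2s_y^2)$, so (15) holds again.

Apply Lemma 4 with $\alpha=1/4$. If $b<3(d+1)$, then $\Delta\ge1$, so we absorb $\|w-\theta\|^2\le4$ into $V$ and take $A=1$. Otherwise take $A\asymp d$. The transient term $e^{-cn/d}$ is then $O(\Delta d/n)$ for $n\ge Cb$, because $\Delta\asymp4^{-b/(d+1)}$. In both cases the risk is

$$\lesssim\frac dn(1+\Delta)(\sigma^2+\Delta).\tag{16}$$

This proves $\mathcal R\lesssim r$ for $b\le d^2$.

If $\Sigma=I$ and $b<3(d+1)$, use instead $G(w)=w-\tilde x\tilde y$, or $G(w)=w-ds_yQ_1(x_Iy/s_y)e_I$ when $b\le2$. The second moment is $O(d\Delta s_y^2)$, which gives $\mathcal R_0\lesssim r_0$. For $b\ge3(d+1)$ we have $r_0\asymp r$, so no separate scheme is needed.

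*The second stage for $b>d^2$.* Put $\varepsilon=C_12^{-b/(d-1)}$ and $s=\sigma+\varepsilon$, so that $s^2\asymp\sigma^2+D$. If $\varepsilon>1$, then $D\gtrsim1$ and (16) suffices. Assume $\varepsilon\le1$.

Set $a=1/|x_1|$ if $1\le|x_1|\le2$ and $\|x\|\le C_0\sqrt d$, and set $a=0$ otherwise. For a large constant $C_0$, we have $\mathbb P(a\ne0)\gtrsim1$. Let $(X,Y)=a(x,y)$.

We use subtractive dithering. With step $h$ and a shared uniform $U$, it maps $v$ to $h(\lfloor v/h+U\rfloor-U+\frac12)$. The error is uniform on $[-h/2,h/2]$ and independent of $v$. The encoder stores:

- the value $X_1\in\{0,\pm1\}$;
- two independent ditherings of $X_2,\dots,X_d$ with step $\varepsilon$, which together with $X_1$ form $\tilde X$ and $\tilde X'$;
- the integer index, modulo 4, of a dithering $\tilde Y$ of $Y$ with step $\pi s/2$.

The first integer vector has $\ell_1$ norm $O(d/\varepsilon)$, so it has at most $(C/\varepsilon)^{d-1}$ possible values. Given the first, the second has at most $3^{d-1}$. The message therefore fits in $b$ bits when $C_1$ is large.

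The decoder knows $\tilde Y$ modulo $2\pi s$, so it can evaluate

$$G(w)=s\tilde X\sin\big((\langle\tilde X',w\rangle-\tilde Y)/s\big).$$

Clearly $\mathbb E\|G(w)\|^2\lesssim ds^2$. Put $T=\langle X,w-\theta\rangle$. Given $x$, the argument of the sine is $T/s$ plus a symmetric variable of variance at most $1+\pi^2/48$. The expected cosine of that variable lies in $[1/3,1]$. Using $t\sin t\ge t^2-t^4/6$, we obtain

$$\langle\mathbb EG(w),w-\theta\rangle\ge\tfrac13\mathbb ET^2-\frac{\mathbb ET^4}{6s^2}\ge c\|w-\theta\|^2-\frac{C\|w-\theta\|^4}{s^2}.$$

The last step uses that a centered Gaussian variable keeps a constant fraction of its second moment on any event of constant probability.

Hence there is a constant $c_1>0$ with the following property. Given a pilot estimate $w_0$ with $\|w_0-\theta\|\le c_1s$, Lemma 4 applies with $\alpha\asymp1$ and $A=1$ on

$$\mathcal K=\{w:\|w\|\le1,\ \|w-w_0\|\le c_1s\}.$$

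Using half of the examples, it gives risk $O(ds^2/n)$. The encoder does not need to know $w_0$.

*The pilot estimate.* Split the other examples into $2k$ equal groups, where $k=\lceil5b/d\rceil$, and run Algorithm 1 on each. The assumption on $n$ makes every group large enough for (16). Since $\Delta\lesssim2^{5b/d^2}D$, Markov's inequality shows that each estimate is farther than $c_1s/3$ from $\theta$ with probability at most

$$p=C'b\,2^{5b/d^2}/n\le1/8.$$

Let $w_0$ be an estimate within $2c_1s/3$ of more than half of the estimates, or zero if there is none. Then $\|w_0-\theta\|\le c_1s$ unless at least $k$ groups fail. That event has probability at most

$$(4p)^k\le8p\,2^{-k}\lesssim Dd/n.$$

The loss is at most 4 on this event. The total risk is therefore $O((\sigma^2+D)d/n)$. ∎
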